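# A short proof of the Local Vapnik–Chervonenkis Entropy bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Local VC-Entropy; Generalization error bounds; Symmetrization; Greedy packing; Statistical Learning Theory

## Abstract

We give a short proof of the fully empirical generalization bound based on the Local Vapnik–Chervonenkis (VC) Entropy, introduced by Oneto, Anguita, and Ridella. The setting is binary classification with the 0–1 loss, an i.i.d. sample, and any hypothesis class satisfying the usual measurability conditions. We prove an inequality in which each classifier is charged only for the labelings of the sample whose empirical error is at most its own generalization error. The Local VC-Entropy bound follows by a substitution. The proof combines a ghost sample with one greedy packing, and it invokes only the inequalities of Chebyshev and Hoeffding. It needs no concentration inequality for the VC-Entropy, no previously known uniform deviation bound, and no peeling.

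## 1. Introduction

A generalization bound compares the error of a classifier on the training data with its error on future data. In the classical theory, the gap is controlled by the number of labelings that the hypothesis class can produce (Vapnik, 1998; Vapnik & Chervonenkis, 1971). Two refinements of this count have been widely studied.

The first replaces the worst-case count by the one observed on the sample (Bartlett, Boucheron, & Lugosi, 2002; Boucheron, Lugosi, & Massart, 2000; Shawe-Taylor, Bartlett, Williamson, & Anthony, 1998). The second, localization, disregards the classifiers with large error. It has mainly been developed for Rademacher averages (Bartlett, Bousquet, & Mendelson, 2005; Koltchinskii, 2006; Lugosi & Wegkamp, 2004). For finite classes, the shell bounds of Langford and McAllester (2004) have a similar aim.

Oneto, Anguita, and Ridella (2016) combined the two refinements in the Local VC-Entropy, the logarithm of the number of labelings of the sample with small empirical error. Their main result bounds the generalization error in terms of this quantity. The established route to such a bound passes through uniform deviation inequalities in both directions, the concentration of the VC-Entropy, and a device for treating all error levels together.

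We show that one construction can replace this chain. We scan the error sets of the class on a double sample from the smallest to the largest, and keep a set only if it is far from those already kept. With high probability, the kept sets remain distinct on the training half and are almost evenly split between the halves. The observed Local VC-Entropy therefore limits how many small sets are kept. Every other small set is close to one of them, so it cannot be split very unevenly either.

The copy of Oneto et al. (2016) available to us ends at their Eq. (14), before the bound is stated. The formulation in Theorem 3.3, including its constants, and the definition in Eq. (3) are therefore reproduced from memory and have not been checked against the printed text. No proof below relies on that paper, and Remark 3.4 records how much stronger our conclusion is than this formulation. We do not treat that paper's results on the Local Rademacher Complexity.

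Section 2 fixes the notation. Section 3 contains the complete proof. Section 4 compares it with earlier arguments and credits the ideas it borrows, and Section 5 concludes.

## 2. The Local Vapnik–Chervonenkis Entropy

Let $\mathcal D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ be an i.i.d. sample from a distribution $\mu$ on $\mathcal X\times\{\pm1\}$. Let $\mathcal F$ be a nonempty class of measurable functions $f:\mathcal X\to\{\pm1\}$. As is customary, we assume that the events defined by quantifying over $\mathcal F$ are measurable. This is automatic when $\mathcal F$ is countable.

The empirical error and the generalization error of $f$ are

$$
\widehat L_n(f)=\frac1n\left|\{i: f(X_i)\ne Y_i\}\right|,\qquad L(f)=\mathbb P_{(X,Y)\sim\mu}\{f(X)\neq Y\}. \tag{1}
$$

For $r\ge0$, the labelings of the sample with empirical error at most $r$ form the set

$$
\widehat{\mathcal F}_{(\mathcal D_n,r)}=\left\{(f(X_1),\dots,f(X_n)) : f\in\mathcal F,\ \widehat L_n(f)\le r\right\}. \tag{2}
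$$

The empirical Local VC-Entropy is

$$
\widehat{LH}_n(\mathcal F,r)=\ln\max\left\{1,\left|\widehat{\mathcal F}_{(\mathcal D_n,r)}\right|\right\}. \tag{3}
$$

It is nondecreasing in $r$ and at most $n\ln 2$. Given the labels, a labeling determines its error set $\{i:f(X_i)\ne Y_i\}$, and conversely. Hence $|\widehat{\mathcal F}_{(\mathcal D_n,r)}|$ is also the number of distinct error sets with at most $nr$ elements.

We use the inequality of Hoeffding (1963) in the following form. If $\sigma_1,\dots,\sigma_n$ are independent uniform signs, $a_1,\dots,a_n$ are real numbers with $\sum_i a_i^2\le v$, and $t>0$, then

$$
\mathbb P\left\{\Big|\sum_{i=1}^n\sigma_ia_i\Big|>2\sqrt{vt}\right\}\le 2e^{-2t}. \tag{4}
$$

## 3. The Local VC-Entropy generalization bound

We start with a lemma on finite sets. In its application, $\Omega$ indexes a double sample, $S$ is the training half, and $\mathcal V$ is the family of error sets. We call $V\cap S$ the *trace* of $V$.

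**Lemma 3.1.** *Let $\Omega$ consist of $n$ disjoint pairs, let $\mathcal V$ be a nonempty family of subsets of $\Omega$, and let $x\ge\ln 8$. Form $S$ by choosing one element from each pair, uniformly and independently. For $\ell\ge 0$, let $N(\ell)$ be the number of distinct traces $V\cap S$, $V\in\mathcal V$, with at most $\ell$ elements, and put*

$$
t(\ell)=x+\ln\max\{1,N(\ell)\},\qquad s(\ell)=\sqrt{\ell\,t(\ell)}.
$$

*With probability at least $1-4e^{-x}$, there are no $V\in\mathcal V$ and $\ell\ge0$ such that*

$$
|V\cap S|<\ell-5s(\ell)\qquad\text{and}\qquad \big|\,|V\setminus S|-\ell\,\big|\le s(\ell). \tag{5}
$$

**Proof.** For $A\subseteq\Omega$, write $g(A)=|A\setminus S|-|A\cap S|$. For $k\ge1$, put $t_k=x+\ln(k/2)>0$.

*The packing.* Before drawing $S$, scan $\mathcal V$ in order of nondecreasing cardinality. Keep the first set and call it $C_1$. Having kept $C_1,\dots,C_k$, keep the current set $V$ as $C_{k+1}$ if and only if $|V\triangle C_j|>5t_k$ for every $j\le k$.

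We claim that, with probability at least $1-4e^{-x}$:

* (a) $|g(C_k)|\le2\sqrt{|C_k|\,t_k}$ for every kept set $C_k$;
* (b) the kept sets have pairwise distinct traces.

Each $g(C_k)$ has the form $\sum_i\sigma_ia_i$, with one sign per pair and $\sum_ia_i^2\le|C_k|$. By Eq. (4), condition (a) fails at index $k$ with probability at most $2e^{-2t_k}$.

Next, $S$ avoids a fixed set $A$ with probability $0$ if $A$ contains a pair, and with probability $2^{-|A|}$ otherwise. Two sets have the same trace exactly when $S$ avoids their symmetric difference. So $C_{k+1}$ repeats an earlier trace with probability at most $k2^{-5t_k}\le ke^{-3t_k}$. The claim follows from

$$
\sum_{k\ge1}\left(2e^{-2t_k}+ke^{-3t_k}\right)=8\left(e^{-2x}+e^{-3x}\right)\sum_{k\ge1}\frac1{k^2}\le32e^{-2x}\le4e^{-x}.
$$

*The count.* Assume (a) and (b), and suppose that $V$ and $\ell$ satisfy Eq. (5). Write $N,t,s$ for $N(\ell),t(\ell),s(\ell)$. The trace of $V$ is counted by $N$, so $N\ge1$ and $t_{N+1}\le t$. Since $\ell>5s$, we have $s>0$ and $s^2=\ell t>5st$. Together with Eq. (5), this gives

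$$
5t<s,\qquad |V|<2\ell-4s,\qquad g(V)>4s. \tag{6}
$$

Let $C_1,\dots,C_k$ be the sets kept up to and including the moment at which $V$ is scanned. None of them is larger than $V$. Hence, for every $j\le\min\{k,N+1\}$, condition (a) and Eq. (6) give

$$
|g(C_j)|\le2\sqrt{2\ell t}<3s,\qquad |C_j\cap S|=\frac{|C_j|-g(C_j)}2<\ell. \tag{7}
$$

By (b), these sets supply $\min\{k,N+1\}$ distinct traces, all counted by $N$. Therefore $k\le N$. In particular, $t_k\le t$, and Eq. (7) holds for every $j\le k$.

By the scanning rule, $|V\triangle C_j|\le5t_k$ for some $j\le k$ (take $j=k$ if $V$ itself was kept). Adding or removing one element changes $g$ by one, so

$$
g(V)\le g(C_j)+|V\triangle C_j|<3s+5t<4s.
$$

This contradicts Eq. (6). ∎

A ghost sample turns the lemma into a generalization bound.

**Theorem 3.2.** *In the setting of Section 2, let $x>0$. With probability at least $1-8e^{-x}$, every $f\in\mathcal F$ satisfies*

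$$
L(f)\le\widehat L_n(f)+5\sqrt{\frac{L(f)\left[\widehat{LH}_n(\mathcal F,L(f))+x\right]}{n}}. \tag{8}
$$

**Proof.** We may assume $x\ge\ln8>2$, since otherwise there is nothing to prove. For $f\in\mathcal F$, put

$$
\ell_f=nL(f),\qquad s_f=\sqrt{\ell_f\left[\widehat{LH}_n(\mathcal F,L(f))+x\right]}.
$$

Eq. (8) fails exactly when $n\widehat L_n(f)<\ell_f-5s_f$. Let $B$ be the event that it fails for some $f$.

Draw an independent copy $\mathcal D_n'$ of $\mathcal D_n$, with empirical error $\widehat L_n'$. Let $E$ be the event that some $f\in\mathcal F$ satisfies both

$$
n\widehat L_n(f)<\ell_f-5s_f\qquad\text{and}\qquad\left|n\widehat L_n'(f)-\ell_f\right|\le s_f. \tag{9}
$$

Fix a sample $\mathcal D_n$ in $B$ and a function $f$ satisfying the first condition, so that $\ell_f>0$. The variable $n\widehat L'_n(f)$ has mean $\ell_f$ and variance at most $\ell_f$, while $s_f^2\ge2\ell_f$. By Chebyshev's inequality, the second condition holds with probability at least $1/2$. Thus $\mathbb P(B)\le2\,\mathbb P(E)$.

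Now exchange the $i$-th observations of the two samples with probability $1/2$, independently for each $i$. This does not change their joint law. Condition on the $2n$ observations before the exchanges. Let $\Omega$ be the set of their positions, $\mathcal V$ the family of error sets of $\mathcal F$ on $\Omega$, and $S$ the set of positions that end up in the training sample.

In the notation of Lemma 3.1, we have $s_f=s(\ell_f)$ on the exchanged samples. So Eq. (9) is Eq. (5) for the error set of $f$ and $\ell=\ell_f$. The lemma gives $\mathbb P(E)\le4e^{-x}$, and hence $\mathbb P(B)\le8e^{-x}$. ∎

It remains to put Eq. (8) in the fully empirical form of Oneto et al. (2016). For $x>0$, $r>0$ and $\alpha\in(0,1]$, let $T(r,\alpha)$ be the largest $T\ge0$ such that

$$
T\le\widehat{LH}_n\left(\mathcal F,\ \frac r\alpha+3\sqrt{\frac{T+2x}{n}}\right). \tag{10}
$$

The right-hand side is bounded and nondecreasing in $T$, so a largest solution exists. Since $\widehat{LH}_n(\mathcal F,r/\alpha)$ is itself a solution,

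$$
T(r,\alpha)\ge\widehat{LH}_n(\mathcal F,r/\alpha). \tag{11}
$$

**Theorem 3.3 (Local VC-Entropy bound).** *In the setting of Section 2, let $x>0$. With probability at least $1-9e^{-x}$, the inequality*

$$
L(f)\le\frac K{K-1}\widehat L_n(f)+\frac rK \tag{12}
$$

*holds simultaneously for all $f\in\mathcal F$ and all $K>1$, $r>0$ such that*

$$
\sup_{\alpha\in(0,1]}6\sqrt{\frac{r\alpha\,[T(r,\alpha)+2x]}{n}}\le\frac rK. \tag{13}
$$

*In particular, the right-hand side of Eq. (12) may be minimized over the admissible $K$ and $r$ after seeing the data.*

**Proof.** Apply Theorem 3.2 with $2x$ in place of $x$. Its conclusion fails with probability at most $8e^{-2x}\le9e^{-x}$. When it holds, take $f$, $K$ and $r$ as in the statement, and put $\rho=\max\{L(f),r\}$ and $\alpha=r/\rho$. By monotonicity and Eqs. (11) and (13),

$$
L(f)-\widehat L_n(f)\le5\sqrt{\frac{\rho\,[T(r,\alpha)+2x]}n}=\frac5\alpha\sqrt{\frac{r\alpha\,[T(r,\alpha)+2x]}n}\le\frac{r}{\alpha K}=\frac\rho K.
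$$

If $\rho=r$, this reads $L(f)\le\widehat L_n(f)+r/K$. If $\rho=L(f)$, it reads $L(f)\le\frac K{K-1}\widehat L_n(f)$. Either inequality implies Eq. (12). ∎

**Remark 3.4.** The proof gives more than Theorem 3.3 states.

* It uses $T(r,\alpha)$ only through Eq. (11). Thus $T(r,\alpha)$ can be replaced by $\widehat{LH}_n(\mathcal F,r/\alpha)$, or by any upper bound on it, and the implicit condition (10) is unnecessary.
* The constant $6$ in Eq. (13) can be replaced by $5$.
* The failure probability is at most $\min\{1,8e^{-2x}\}\le3e^{-x}$.

## 4. Connections with earlier proofs

The simplest previous route to Theorem 3.3 that we know of starts from the class $\mathcal F_\rho=\{f\in\mathcal F:L(f)\le\rho\}$ and has five steps. As we recall it, this is also the route of Oneto et al. (2016). Tools for the first four steps are collected in Propositions 3.2 and 3.3 and Lemma 4.3 of Lugosi and Wegkamp (2004).

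1. Bound $L-\widehat L_n$ on $\mathcal F_\rho$ by the relative deviation inequality (Anthony & Shawe-Taylor, 1993; Vapnik, 1998). This involves the annealed entropy on $2n$ points.
2. Pass to $n$ points, and compare the annealed entropy with the expected entropy (Boucheron et al., 2000).
3. Replace the expected entropy by the observed one, using its concentration (Boucheron et al., 2000).
4. Apply a second uniform bound, in the opposite direction, to place $\mathcal F_\rho$ inside a class defined by the empirical error. This produces an implicit condition such as Eq. (10).
5. Combine the levels $\rho$ by peeling or by rescaling the losses (Bartlett et al., 2005).

Steps 2 and 3 are the deepest, as they rest on Han's inequality and the entropy method. Portier (2026) recently gave a new elementary proof of the relative deviation inequality, stated for the worst-case shatter coefficient. It concerns the uniform bounds in steps 1 and 4, and does not remove the passage to the observed local entropy.

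Section 3 retains the symmetrization behind step 1 and carries it out in full. The other steps disappear. Steps 2 and 3 are replaced by the fact that $S$ avoids a set $A$ with probability at most $2^{-|A|}$. Step 4 becomes the single line (7), because the scan is ordered by size. Step 5 is not needed, because the thresholds $t_k$ depend only on the rank $k$, so one packing serves every error level.

Several ingredients are borrowed. The ghost sample and the random exchanges are due to Vapnik and Chervonenkis (1971). That well-separated sets remain distinct on a random sample is the idea behind the packing bound of Dudley (1978). The closest precedent we know for controlling a double-sample cover by an observed one is Shawe-Taylor and Williamson (1999), who did so for margin classifiers, following the luckiness framework of Shawe-Taylor et al. (1998). Summable weights in a union bound are standard in structural risk minimization. The case distinction in the proof of Theorem 3.3 follows Bartlett et al. (2005).

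Our contribution is the size-ordered packing with growing separation, and its use to evaluate the observed entropy at the level $L(f)$ itself. We are not aware of an earlier use of this argument.

## 5. Conclusions

For binary classification with i.i.d. data, the Local VC-Entropy bound follows from a ghost sample, a greedy packing, and a union bound. The same argument yields Eq. (8), which has no auxiliary parameters and shows what localization achieves: labelings whose empirical error exceeds $L(f)$ do not enter the bound for $f$. We have not tried to optimize the constants.
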